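# The price of minimal constraint relaxation in measured-state stochastic model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unbounded noise, measured-state stochastic model predictive control (MPC) keeps its optimization problem solvable by enlarging the constraints as little as possible. We determine how often the original constraints are then violated, for linear systems and the ellipsoidal scheme of Fiacchini, Mammarella and Dabbene with a soft bound on the first input. The answer depends on a ratio $\kappa\ge1$ between the constraint margins left by the tightening.

First, for i.i.d. noise, a feasible start and Chebyshev tightening at level $\varepsilon$, minimal relaxation gives a violation probability of at most $\varepsilon(1+\kappa)^2/(4\kappa)$. The order $\min\{1,\kappa\varepsilon\}$ is attained with at most three states. For Gaussian noise and any design level, there are three-state plants that violate both constraints at every late time with probability arbitrarily close to one.

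Second, we consider all controllers whose relaxation is within a factor $\alpha$ of the minimum and does not grow after a small disturbance. With the tightening calibrated on the trace of the covariance, and in the worst case over dimensions and levels $\varepsilon$, the best achievable ratio of violation frequency to $\varepsilon$ has exact order $1+\kappa/\alpha^3$.

## 1 INTRODUCTION

Stochastic MPC (SMPC) enforces chance constraints on predicted trajectories, whereas the user is concerned with the trajectory that actually occurs. With unbounded noise the two can differ. The measured state may leave the feasible set of the optimization problem, and the controller must then do something that the prediction did not anticipate.

One class of methods responds by initializing the problem at a state other than the measured one. Closed-loop chance constraint satisfaction is known for a backup initialization with unimodal noise and symmetric tubes [3], for indirect feedback [4], and for an interpolated initial state [5].

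A second class keeps the measured state and relaxes the constraints [6,7]. In the scheme of Fiacchini, Mammarella and Dabbene [1], one convex program finds the smallest enlargement of two constraint ellipsoids that restores feasibility. A later variant uses multiplicative scalings [2]. The chance constraints in these formulations concern predictions and the *enlarged* sets. We ask how far the guarantees of [1] can be extended to the *original* sets in closed loop.

Three earlier results are close to this question. Scokaert and Rawlings [8] pointed out, in deterministic MPC, that the size and the duration of a violation are competing objectives. Hewing and Zeilinger [3] showed by simulation that satisfaction in prediction need not carry over to the closed loop. Köhler and Zeilinger [9] bounded the cumulative squared violation by the disturbance energy, with system-dependent constants, for a scheme that relaxes the initial condition. To our knowledge, no earlier work gives matching bounds on the risk caused by keeping the relaxation small.

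We obtain such bounds in terms of one number $\kappa$, the state margin divided by the smaller of the state and input margins. The setting is that of [1], with i.i.d. noise, a feasible initial state and a soft bound on the first input.

* **Minimal relaxation.** With Chebyshev tightening at level $\varepsilon$, the worst-case violation probability has order $\min\{1,\kappa\varepsilon\}$, and for $\kappa=1$ the level $\varepsilon$ is met (Theorems 1 and 2).
* **Gaussian noise.** For any design level, a three-state plant with large $\kappa$ can violate both constraints almost all the time, although a linear feedback satisfies them (Theorem 3). This example also refutes the claim in [1] that the relaxation is non-increasing in expectation.
* **Nearly minimal relaxation.** Allow a relaxation up to $\alpha$ times the minimum, provided it does not grow after a small disturbance. The best such controller amplifies the time-averaged risk by a worst-case factor of order $1+\kappa/\alpha^3$ (Theorems 4 and 5). The lower bound covers every cost function and every use of memory. It needs small $\varepsilon$, a dimension proportional to $\kappa$, and the trace form of Chebyshev's inequality.

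Section 2 sets up the problem and Section 3 provides the main tool. Sections 4 and 5 treat minimal and nearly minimal relaxation, and Section 6 concludes. The longer proofs are in the Appendix.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\mathcal B(r)$ is the centred ball of radius $r$. The $i$-th component of $x$ is $x^{(i)}$, and $e_i$ is the $i$-th unit vector. We write $a_+=\max\{a,0\}$ and $\mathbb N_a^b=\{a,\dots,b\}$.

## 2 Stochastic MPC with relaxed constraints

### 2.1 Problem formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,$$
with i.i.d. zero-mean noise and compact polytopic constraint sets $\mathbb X$ and $\mathbb U$. We use coordinates in which the shape matrices $W_x,W_u$ of [1] are identities. The design consists of a horizon $N\ge2$, a gain $K$, a rate $\lambda\in(0,1)$ and radii $0<\rho<\min\{r_x,r_u\}$. With $A_K=A+BK$, they satisfy
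$$\|A_K\|\le\lambda,\qquad \|K\|\le1,\qquad \mathcal B(r_x)\subseteq\mathbb X,\qquad \mathcal B(r_u)\subseteq\mathbb U .$$
Define the one-step noise allowance $b=\rho(1-\lambda)$, the margins and their ratio:
$$m_x=r_x-\rho,\qquad m_u=r_u-\rho,\qquad m=\min\{m_x,m_u\},\qquad \kappa=m_x/m .$$

For generic distributions, [1] requires the noise covariance to satisfy $\Gamma_w\preceq(1-\lambda)^2I$ and takes $\rho^2=n/\varepsilon$. In scale-free form this reads
$$\Gamma_w\preceq(\varepsilon b^2/n)\,I. \tag{1}$$
It implies the trace condition
$$\mathbb E\|w_k\|^2\le\varepsilon b^2 . \tag{2}$$
By the inequalities of Minkowski and Markov, (2) already ensures that the $\ell$-step prediction error lies in $\mathcal B(\rho(1-\lambda^\ell))$ with probability at least $1-\varepsilon$.

A *plan from $x$* is a sequence $v_0,\dots,v_{N-1}$, together with the states $z_0=x$ and $z_{\ell+1}=Az_\ell+Bv_\ell$. For $\Delta\ge0$, it is *$\Delta$-feasible* if
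$$\|z_\ell\|\le m_x+\Delta+\rho\lambda^\ell,\qquad \|v_\ell\|\le m_u+\Delta+\rho\lambda^\ell,\qquad \ell\in\mathbb N_1^{N-1}, \tag{3a}$$
$$\|z_N\|\le m+\Delta+\rho\lambda^N, \tag{3b}$$
$$g(v_0)\le m_u+\Delta+\rho . \tag{3c}$$
Here $g$ is $r_u$ times the Minkowski gauge of $\mathbb U$. Thus $g$ is convex, $g(v)\le\|v\|$, and (3c) means $v_0\in(1+\Delta/r_u)\mathbb U$.

Conditions (3a)–(3b) are the constraints of [1] with radii $r_x+\Delta$ and $r_u+\Delta$. Condition (3c) is the soft first-input bound of [1, Section 6, Case C], and it is imposed unless we say otherwise. Let $\Delta^\star(x)$ be the least $\Delta\ge0$ for which a $\Delta$-feasible plan from $x$ exists. This quantity is called $\Delta r^\star$ in [1].

We assume $\Delta^\star(x_0)=0$ throughout, and we study the violation events
$$V_k=\{x_k\notin\mathbb X\ \text{ or }\ u_k\notin\mathbb U\},\qquad k\ge1 .$$
An *instance* consists of a plant, constraint sets, a design, a noise law and an initial state.

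### 2.2 On minimal and nearly minimal relaxations

At time $k$, a *controller* selects a number $\Delta_k\ge0$ and a $\Delta_k$-feasible plan from $x_k$, as measurable functions of $x_0,\dots,x_k$. It then applies $u_k=v_0$.

**Definition 1 (Minimal and $\alpha$-minimal controllers).** A controller is *minimal* if $\Delta_k=\Delta^\star(x_k)$ for all $k$. For $\alpha\ge1$, it is *$\alpha$-minimal* if, along every disturbance sequence,

(a) $\Delta_k\le\alpha\Delta^\star(x_k)$;

(b) $\Delta_{k+1}\le\Delta_k$ whenever $\|w_k\|\le b$.

The two-phase scheme of [1] is minimal, however it chooses among optimal plans. Condition (b) is a deterministic form of recursive feasibility: a disturbance within the allowance must not cause further relaxation. Theorem 1 shows that minimal controllers satisfy it.

## 3 Relaxation profiles

An excess in the near future can be traded for an excess in the far future. To keep track of this trade we describe a plan by two numbers.

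**Definition 2 (Profile).** A plan has *profile* $(D,E)$, with $D\ge0$ and $E\in\mathbb R$, if it satisfies (3) with $\Delta$ replaced at prediction step $\ell\in\mathbb N_0^N$ by $(1-\lambda^\ell)D+\lambda^\ell E$.

A plan is $\Delta$-feasible exactly when it has profile $(\Delta,\Delta)$. A profile remains valid if either entry is increased. A convex combination of plans from the same state has the corresponding combination of profiles. If $E\le0$, then $v_0\in\mathbb U$.

Part (i) of the next lemma uses the shifted candidate of robust MPC [10], which also appears in [1].

**Lemma 1 (Shift and exchange).** *Let a plan from $x$ have profile $(D,E)$.*

*(i) Let $x^+=z_1+w$ and $\bar E=\lambda E+(1-\lambda)D+\|w\|-b$. Then $\|x^+\|\le r_x+\bar E$, and some plan from $x^+$ has profile $(D,\bar E)$.*

*(ii) Suppose that $\|x\|\le r_x+E$. Let $t\ge0$ and $D'=(D-t/\kappa)_+$. Then some plan from $x$ has profile $(D',\,E+t-(D-D'))$.*

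*Proof.* Put $\tau=\rho+E-D$. Each bound at step $\ell$ has the form $m'+D+\tau\lambda^\ell$, where $m'\in\{m_x,m_u,m\}$.

(i) Extend the plan by $v_N=Kz_N$ and $z_{N+1}=A_Kz_N$. Then $\|v_N\|\le m+D+\tau\lambda^N$ and $\|z_{N+1}\|\le m+D+\tau\lambda^{N+1}$. The sequences $z_{\ell+1}+A_K^\ell w$ and $v_{\ell+1}+KA_K^\ell w$ form a plan from $x^+$. It satisfies the bounds with $\tau$ replaced by $\lambda\tau+\|w\|=\rho+\bar E-D$. Also, $\|x^+\|\le m_x+D+\lambda\tau+\|w\|=r_x+\bar E$.

(ii) The plan generated by $v_\ell=Kz_\ell$ satisfies $\|z_\ell\|,\|v_\ell\|\le\lambda^\ell(m_x+D+\tau)$. Give it weight $\theta=(D-D')/(D+m)$, and give the original plan weight $1-\theta$. The combination satisfies the bounds
$$m'+D-\theta(m'+D)+\lambda^\ell\big(\tau+\theta(m_x+D)\big)\le m'+D'+\lambda^\ell(\tau+t),$$
because $m'\ge m$ and $\theta(m_x+D)\le\kappa(D-D')\le t$. ∎

## 4 Closed-loop risk of minimal relaxation

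### 4.1 A guarantee for the original constraints

We compare the relaxation with Lindley's queueing recursion [11] and use the monotonicity argument of Loynes [12]. The counting step is the one behind the maximal ergodic inequality. Write
$$s_k=\|w_k\|/b,\qquad \Sigma_T=\sum_{k=0}^{T-1}s_k^2,\qquad C_\kappa=\frac{(1+\kappa)^2}{4\kappa}\le\kappa .$$

**Theorem 1.** *Every minimal controller satisfies condition (b). Along every disturbance sequence, at most $C_\kappa\Sigma_T$ of the events $V_1,\dots,V_T$ occur. Under (2),*
$$\Pr\{V_k\ \text{or}\ \Delta_k>0\}\le C_\kappa\,\varepsilon\qquad\text{for all }k\ge1 .$$

*Proof.* By Lemma 1(i), some plan from $x_{k+1}$ has profile $(\Delta_k,\bar E)$, where $\bar E=\Delta_k+b(s_k-1)$. If $s_k\ge1$, this gives $\Delta_{k+1}\le\bar E$. If $s_k<1$, Lemma 1(ii) with $t=b(1-s_k)$ gives $\Delta_{k+1}\le(\Delta_k-t/\kappa)_+$. This proves (b). It also gives $\kappa\Delta_k/b\le Q_k$, where
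$$Q_0=0,\qquad Q_{k+1}=(Q_k+f(s_k))_+,\qquad f(s)=\max\{s-1,\ \kappa(s-1)\}.$$

An input violation at time $k+1$ requires $\Delta_{k+1}>0$. A state violation requires $\bar E>0$, and hence $Q_k+\kappa(s_k-1)>0$. In both cases $Q_{k+1}>0$.

Next,
$$f(s)\le\frac{\kappa}{1+\kappa}\,(C_\kappa s^2-1).$$
Indeed, the right side exceeds $s-1$ by $\frac{1+\kappa}4(s-\frac2{1+\kappa})^2$, and it exceeds $\kappa(s-1)$ by $\frac{1+\kappa}4(s-\frac{2\kappa}{1+\kappa})^2$. Therefore
$$Q_{k+1}-Q_k\le\frac{\kappa}{1+\kappa}\big(C_\kappa s_k^2-\mathbf 1\{Q_{k+1}>0\}\big).$$
Summing shows that $Q_k>0$ for at most $C_\kappa\Sigma_T$ indices $k\le T$.

Finally, $Q_k$ has the law of $\max_{0\le j\le k}\sum_{i<j}f(s_i)$, so $\Pr\{Q_k>0\}$ is nondecreasing in $k$. Under (2) all its time averages are at most $C_\kappa\varepsilon$, and hence so is each term. ∎

In particular, if $r_x\le r_u$ and (2) holds, the original state and input constraints hold jointly in closed loop with probability at least $1-\varepsilon$ at each time.

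### 4.2 A plant on which minimization overreacts

Let $\lambda\le1/100$, let $\rho,m,G,\eta>0$, and put $Sx=(x^{(2)},x^{(3)},0)$. Consider the single-input plant
$$x^+=\lambda Sx+\begin{bmatrix}\eta^2\\ \eta\\ 1\end{bmatrix}c+w,\qquad c=\frac{u-x^{(1)}}{\eta^3}. \tag{4}$$
Take $K=[1\ 0\ 0]$, so that $A_K=\lambda S$, and set
$$N=3,\quad r_u=\rho+m,\quad r_x=r_u+G,\quad \mathbb X=[-r_x,r_x]^3,\quad \mathbb U=[-r_u,r_u].$$

We describe a plan by the variables $c_\ell=(v_\ell-z_\ell^{(1)})/\eta^3$. Then
$$\begin{aligned}v_0&=x^{(1)}+\eta^3c_0,\\ v_1&=\lambda x^{(2)}+\eta^2c_0+\eta^3c_1,\\ v_2&=\lambda^2x^{(3)}+\lambda\eta c_0+\eta^2c_1+\eta^3c_2 .\end{aligned}\tag{5}$$
For small $\eta$, these inputs are almost fixed by $x$. A minimal controller nevertheless pushes $c_0$ to its limit in order to reduce the worst of them slightly. This commits a later input to almost the same excess.

To state this precisely, let $\mathcal I=\{0,1,2\}$ if (3c) is imposed and $\mathcal I=\{1,2\}$ otherwise. Put
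$$t_\ell(x)=\lambda^\ell\big(|x^{(\ell+1)}|-\rho\big),\qquad t(x)=\max_{\ell\in\mathcal I}t_\ell(x),$$
$$\bar c(x)=\min\Big\{\frac{t(x)}{\lambda^2}+\rho\lambda,\ \sqrt{(G+t(x)+\rho\lambda)^2-\lambda^2\|Sx\|^2}\Big\}.$$

**Lemma 2 (Overreaction).** *Let $\mathcal K$ be a compact set of states at which $\|x\|\le2G$, $t(x)>m$, and exactly one index attains $t(x)$. As $\eta\to0$,*
$$\Delta^\star(x)\to t(x)-m,\qquad |c_0|\to\bar c(x),$$
*uniformly over $x\in\mathcal K$ and over all $\Delta^\star(x)$-feasible plans.*

The proof is in Appendix A. The first consequence is that the order in Theorem 1 is optimal, even under the calibration (1) of [1].

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. For every $\kappa\ge1$ and $\varepsilon\in(0,1)$, some instance with $n\le3$, $N=3$ and margin ratio $\kappa$ satisfies (1), and every minimal controller on it has*
$$\liminf_{k\to\infty}\Pr\{V_k\}\ge c_*\min\{1,\kappa\varepsilon\}.$$

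The proof is in Appendix B. Under Gaussian noise, successive overreactions accumulate.

**Theorem 3.** *Let $\rho>0$, $\delta\in(0,1)$ and $R>0$. There are a plant (4), with $w_k\sim\mathcal N(0,(1-\lambda)^2I)$ and $x_0=0$, and a time $k_0$ such that every minimal controller, with or without (3c), satisfies*
$$\Pr\{x_k\notin\mathbb X,\ u_k\notin\mathbb U,\ \Delta_k>R\}\ge1-\delta\qquad\text{for all }k\ge k_0 .$$

The proof is in Appendix C. Since $\rho$ is arbitrary, the theorem covers the Gaussian and the generic calibration of [1] at every level $\varepsilon$. On the same plant, the feedback $u=Kx$ keeps the state covariance below $I$. It therefore achieves $\Pr\{V_k\}\le\Pr\{\|x_k\|>\rho\}\le\varepsilon$.

**Remark 1 (On recursive feasibility in expectation).** Theorem 3(ii) of [1] asserts that $\mathbb E\{\Delta^\star(x_{k+1})\mid x_k\}\le\Delta^\star(x_k)$ whenever $\rho^2\ge n(1-\lambda)/(1+\lambda)$. From $x_0=0$, this would force $\Delta_k=0$ almost surely. Theorem 3 above, with $\rho\ge\sqrt3$, shows that the assertion is false. The argument in [1] checks each constraint in the mean, which does not control the mean of the largest excess. None of our proofs uses that assertion.

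**Remark 2 (On finite penalties).** The penalized scheme of [1] minimizes $J+\mu\Delta$, where $J\ge0$ is a strictly convex quadratic function of the inputs. Let $P$ be the cheapest $\Delta^\star(x)$-feasible plan. The penalized optimizer has cost at most $J(P)$ and relaxation at most $\Delta^\star(x)+J(P)/\mu$. Hence it converges to $P$ as $\mu\to\infty$.

On the plant of Theorem 3, the joint density of $x_1,\dots,x_k$ then converges pointwise. For each fixed $k\ge k_0$, Fatou's lemma gives
$$\liminf_{\mu\to\infty}\Pr\{x_k\notin\mathbb X,\ u_k\notin\mathbb U\}\ge1-\delta .$$

## 5 Closed-loop risk of nearly minimal relaxation

Plant (4) exploits exact minimization, so one might hope that a constant factor of tolerance removes the problem. Under (2), no constant factor does.

### 5.1 A lower bound for all $\alpha$-minimal controllers

**Theorem 4.** *Let $\kappa\ge12$, $\alpha\ge1$ and $\varepsilon\in(0,1)$, with $\varepsilon\le\alpha^2/\kappa^2$. There is an instance with margin ratio $\kappa$, dimension $\lfloor\kappa/12\rfloor+2$ and nilpotent $A$ that satisfies (2), and on which every $\alpha$-minimal controller has*
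$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\Pr\{V_k\}\ge\frac{\kappa\,\varepsilon}{4\cdot10^6\,\alpha^3}.$$
*On this instance, the feedback $u=Kx$ has $\Pr\{V_k\}\le\varepsilon$ for all $k$.*

The proof is in Appendix D, and it uses condition (b) only for $w_k=0$.

The construction borrows the picture of a job with a deadline from speed scaling [13]. A disturbance can either be cancelled at once or be turned into a job of size of order $\kappa$. If the disturbance has size of order $\alpha$, condition (a) forbids cancelling it. Under (2), such disturbances can occur with probability of order $\varepsilon/\alpha^2$. Condition (b) then limits the work per step to order $\alpha$, so each job costs order $\kappa/\alpha$ violations.

### 5.2 A controller attaining the bound

**Definition 3 (Two-mode controller).** Let $\alpha\ge8$ and $\omega=\alpha/2$. The controller stores a plan with a profile $(D_k,E_k)$ and sets
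$$\Delta_k=\max\{\omega D_k,\ E_k\}.$$
It starts in *normal* mode, with a $0$-feasible plan and the profile $(0,0)$. At time $k\ge1$ it proceeds as follows.

1. Shift the stored plan by Lemma 1(i), obtaining the profile $(D_{k-1},\bar E_k)$.
2. In *recovery* mode only, apply Lemma 1(ii) with $t=(1-\lambda)\Delta_{k-1}/4$. Record the profile $((D_{k-1}-t/\kappa)_+,\ \bar E_k+t)$.
3. Let $d=\Delta^\star(x_k)$. Form the convex combination of the current plan and profile with the cheapest $d$-feasible plan and its profile $(d,d)$. If $d=0$, give the latter weight one. Otherwise give it the least weight for which the resulting profile $(D_k,E_k)$ has $D_k\le2d$ and $E_k\le\alpha d$. Apply the first input.
4. Switch from normal to recovery mode if $\Delta_k>\omega\rho/2$. Switch back if $\Delta_k\le\omega\rho/4$.

Whenever the unrelaxed problem is feasible at the measured state, this controller applies its optimal input.

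**Theorem 5.** *For $\alpha\ge8$ use the two-mode controller, and for $1\le\alpha<8$ use any minimal controller. This controller is $\alpha$-minimal, and along every disturbance sequence*
$$\sum_{k=1}^T\mathbf 1\{V_k\}\le\Big(17+\frac{512\,\kappa}{\alpha^3}\Big)\Sigma_T\qquad\text{for all }T.$$

The proof is in Appendix E. The constants do not depend on the plant, the dimension, the horizon or $\lambda$.

To combine the two theorems, define the risk amplification
$$\mathcal A(\kappa,\alpha)=\sup\ \inf\ \limsup_{T\to\infty}\frac1{\varepsilon T}\sum_{k=1}^T\Pr\{V_k\}.$$
The supremum is over $\varepsilon\in(0,1)$ and instances with margin ratio $\kappa$ that satisfy (2). The infimum is over $\alpha$-minimal controllers, which may depend on the noise law.

**Corollary 1 (Cube law).** *For all $\kappa,\alpha\ge1$,*
$$10^{-7}\Big(1+\frac{\kappa}{\alpha^3}\Big)\le\mathcal A(\kappa,\alpha)\le17+\frac{512\,\kappa}{\alpha^3}.$$

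*Proof.* The upper bound follows by taking expectations in Theorem 5. The scalar instance of Appendix B.1 gives $\mathcal A\ge1/72$, which suffices for $\kappa<12$. For $\kappa\ge12$, average this bound with that of Theorem 4. ∎

## 6 Conclusion and future works

With Chebyshev tightening, the guarantee of [1] extends to the original constraints at the cost of a factor of order $\kappa$, and this order cannot be improved. Without a bound on $\kappa$, no nontrivial guarantee holds, even for Gaussian noise. Among $\alpha$-minimal controllers under (2), the risk amplification stays bounded exactly when $\alpha$ is at least of order $\kappa^{1/3}$.

The examples are worst-case constructions with large gains, and the constants have not been optimized. The instance of Theorem 4 satisfies (2) but not (1). We do not know the optimal trade-off for $\alpha>1$ under (1), or in fixed dimension. The multiplicative relaxation of [2] also remains to be analysed.

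# Appendix

## A Proof of Lemma 2

With $M=m+\Delta\ge m$, the constraints are
$$|v_\ell|\le M+\rho\lambda^\ell\ \ (\ell\in\mathcal I),\qquad \|z_\ell\|\le G+M+\rho\lambda^\ell\ \ (\ell=1,2),\qquad \|z_3\|\le M+\rho\lambda^3 .$$
In the variables $\mathbf c=(c_0,c_1,c_2)$, they extend continuously to $\eta=0$, where
$$z_1=(\lambda x^{(2)},\lambda x^{(3)},c_0),\quad z_2=(\lambda^2x^{(3)},\lambda c_0,c_1),\quad z_3=(\lambda^2c_0,\lambda c_1,c_2).$$

For $x\in\mathcal K$, let $\mathcal C(x)$ be the convex set of $\mathbf c$ that satisfy the three constraints on $z$ at $\eta=0$ and $M=t(x)$. The point $\mathbf c=0$ satisfies them strictly, since $\lambda\|x\|<G$. The constraints on $z_1$ and $z_3$ give $|c_0|\le\bar c(x)$ on $\mathcal C(x)$. Both points $(\pm\bar c(x),0,0)$ belong to $\mathcal C(x)$, because $\|z_2\|\le\lambda\|z_1\|$ there.

Since $\mathcal K$ is compact and $t,\bar c$ are continuous, it suffices to consider sequences $\eta_i\to0$ and $x_i\to x$ in $\mathcal K$, with optimal solutions $(M_i,\mathbf c_i)$. The plan $\mathbf c=0$ gives $M_i\le t(x_i)$. Since $c_\ell=z_{\ell+1}^{(3)}$, the vectors $\mathbf c_i$ are bounded.

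Let $\ell$ be the index attaining $t(x)$. It also attains $t(x_i)$ for large $i$. Let $\sigma$ be the sign of $x^{(\ell+1)}$, and let $\gamma_i\in\{\eta_i^3,\eta_i^2,\lambda\eta_i\}$ be the coefficient of $c_0$ in $v_\ell$. By (5),
$$M_i\ge t(x_i)+\gamma_i\big(\sigma c_{i,0}+O(\eta_i)\big). \tag{6}$$
Hence $M_i\to t(x)$. Every limit point of $\mathbf c_i$ therefore lies in $\mathcal C(x)$, and $\limsup|c_{i,0}|\le\bar c(x)$.

Now fix $0<a<\bar c(x)$. At $\eta=0$ and $M=t(x)$, the plan $(-\sigma a,0,0)$ from $x$ satisfies every constraint strictly, except the one on $v_\ell$. For large $i$ it is therefore feasible from $x_i$ with $M=t(x_i)-\gamma_ia$. Comparing with (6) gives $\sigma c_{i,0}\le-a+O(\eta_i)$. Letting $a\uparrow\bar c(x)$ completes the proof. ∎

## B Proof of Theorem 2

### B.1 A scalar instance

Take $x^+=u+w$ with $x_0=0$, and
$$K=0,\quad N=3,\quad \lambda=\tfrac12,\quad \rho=1,\quad r_x=2,\quad r_u=1+1/\kappa .$$
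Let $\mathbb X$ and $\mathbb U$ be the centred intervals with these radii. Let $w=\pm3$ with probability $\varepsilon/72$ each, and $w=0$ otherwise. Then (1) holds.

For any $u$, at least one of $u+3$ and $u-3$ lies outside $\mathbb X$. Thus $\Pr\{V_k\}\ge\varepsilon/72$ for every controller. This proves the theorem for $\kappa<600^2$.

### B.2 Large margin ratio

For $\kappa\ge600^2$, use (4) with
$$x_0=0,\quad \rho=m=1,\quad G=\kappa-1,\quad \lambda=6/\sqrt\kappa .$$
Put $L=\lfloor\lambda^{-2}\rfloor$ and $p=b^2\min\{\varepsilon,1/\kappa\}/507$. Let $w=\pm13e_1$ with probability $p/2$ each, and $w=0$ otherwise. Then (1) holds. Condition (2) also holds at level $1/(3\kappa)$, so Theorem 1 gives $\Pr\{\Delta_k=0\}\ge2/3$ for all $k$.

Suppose that $\Delta_{k-1}=0$ and $w_{k-1}\ne0$. In the plan used at time $k-1$, the numbers $v_1$, $v_2$ and $z_3^{(1)}$ have modulus at most $1+\lambda$. Up to $O(\eta)$, they equal $z_1^{(1)}$, $\lambda z_1^{(2)}$ and $\lambda^2z_1^{(3)}$. For small $\eta$, therefore,
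$$11\le|x_k^{(1)}|\le15,\qquad q_{-2}:=\lambda|x_k^{(2)}|\le2,\qquad q_{-1}:=\lambda^2|x_k^{(3)}|\le2 . \tag{7}$$

Consider first the noise-free limit dynamics from such a state, in which $\eta=0$ and $|c|=\bar c(x)$. Let $q_j$ be the value of $\lambda^2|c|$ at time $k+j$. As long as the preceding $q_i$ are at most $15$, we have $\|x\|\le16/\lambda^2\le G$, and the first term attains the minimum defining $\bar c$.

At time $k$ the unique maximizer is $t_0\in[10,14]$, so $q_0=t_0+\lambda^3\in[10,15]$. At time $k+j$, for $j\ge1$,
$$(t_0,t_1,t_2)=(q_{j-3}-1,\ q_{j-2}-\lambda,\ q_{j-1}-\lambda^2).$$
By induction on $j\le L$, the value $t_2$ exceeds the other two by at least $\lambda-2\lambda^2$, and
$$q_j=q_{j-1}-\lambda^2+\lambda^3\ge9 .$$
Consequently $|u_{k+j}|=q_{j-3}\ge9$ for $3\le j\le L$.

These limit trajectories stay in the interior of one compact set to which Lemma 2 applies. The function $\bar c$ is continuous and depends only on the moduli of the coordinates. Over $L$ noise-free steps, the moduli along the true trajectory therefore converge to their limit values as $\eta\to0$, uniformly over (7) and over minimal controllers.

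Fix $\eta$ so small that $|u_{k+j}|>2=r_u$ for $3\le j\le L$. Decomposing according to the last nonzero disturbance gives, for all $k>L$,
$$\Pr\{V_k\}\ge\tfrac23\,(L-2)\,p\,(1-p)^L .$$
Since $L=\lfloor\kappa/36\rfloor$, $Lp\le1/2$ and $b\ge0.99$, the right side is at least an absolute constant times $\min\{1,\kappa\varepsilon\}$. ∎

## C Proof of Theorem 3

Take $m=\lambda^2\rho$. We choose $\lambda$, then a large $G$, then a small $\eta$. The symbol $o(1)$ refers to $G\to\infty$. It is uniform in time, in the controller, and in all $\eta$ below a threshold depending on $G$.

Let $\hat c_j$ be the value of $c$ applied at time $j$. Let $y_j=|x_j^{(3)}|$, and let $\sigma_j\in\{\pm1\}$ be the sign of $x_j^{(3)}$. Put
$$\xi_j=3\rho+|w_j^{(3)}|,\qquad \chi_j=\mathbf 1\{\sigma_jw_j^{(2)}\ge\rho+2\},\qquad \zeta_j=\xi_j+\xi_{j+1}-\chi_j/\lambda .$$
By symmetry of the noise, $\zeta_j,\zeta_{j+2},\dots$ are i.i.d., with a law depending only on $\rho$ and $\lambda$. As $\lambda\to0$, $\mathbb E\xi_j$ stays bounded and $\mathbb E\chi_j$ stays away from zero. Fix $\lambda\le1/100$ such that $\mathbb E\zeta_j\le-2$.

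Let $J=\lceil G\rceil$ and $k_0=2J+3$, and fix $k\ge k_0$.

### C.1 Regular states

Call $x$ *regular* if $\|x\|\le3G/2$ and $|t_i(x)-t_{i'}(x)|\ge G^{-2}$ for all distinct $i,i'\in\mathcal I$.

Put $\Lambda_j=\max\{m,\ |x_j^{(1)}|,\ 2\lambda\|x_j\|\}$. The plan $\mathbf c=0$ shows that $m+\Delta_j\le\Lambda_j$. Hence the plan used at time $j$ has
$$|\hat c_j|\le\|z_1\|\le G+\rho+\Lambda_j . \tag{8}$$
It follows that
$$\|x_{j+1}\|\le G+\rho+\Lambda_j+\|w_j\|,\qquad |x_{j+1}^{(1)}|\le\tfrac12\Lambda_j+\eta^2(G+\rho+\Lambda_j)+\|w_j\| .$$
For $\eta^2\le\lambda$, these give
$$\Lambda_{j+1}\le\tfrac34\Lambda_j+2\lambda(G+\rho)+\|w_j\| .$$
Thus $\|x_j\|$ is at most $(1+8\lambda)(G+\rho)$ plus a random variable with second moment at most $75$. Therefore $\Pr\{\|x_j\|>3G/2\}=O(G^{-2})$.

For $j\ge1$, the coordinates of $x_j$ given the past are independent Gaussians with variance $(1-\lambda)^2$. The separation condition therefore also fails with probability $O(G^{-2})$. By a union bound, the states at times $k-2J-2,\dots,k$ are all regular with probability $1-o(1)$. We work on this event.

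### C.2 The input at a regular state

Let $Y=G(1+\lambda^2/4)$. We claim that, for small $\eta$ and regular $x_j$,
$$|\hat c_j|\ge\min\Big\{Y,\ y_j+\frac G2,\ \max\Big\{y_j,\frac{|x_j^{(2)}|-\rho}{\lambda}\Big\}\Big\}-3\rho . \tag{9}$$

The inner maximum is at most $t(x_j)/\lambda^2+\rho$. If $t(x_j)\le2m$, the right side of (9) is therefore nonpositive. Otherwise Lemma 2 gives $|\hat c_j|\ge\bar c(x_j)-\rho$, and it remains to bound the square root in $\bar c$.

The number $t(x_j)+\rho\lambda$ is at least $\lambda|x_j^{(2)}|$ and at least $\lambda^2y_j$. Hence the radicand is at least $G^2+\lambda^2y_j(2G-y_j)$. This is at least $Y^2$ if $G/2\le y_j\le3G/2$, and at least $(y_j+G/2)^2$ if $y_j\le G/2$. This proves (9).

By (8), we may also assume that $\eta\le1$ and $\eta|\hat c_j|\le1$ at regular states.

### C.3 Accumulation

Let $Z_j=(Y-y_j)_+$. Since $x_{j+1}^{(3)}=\hat c_j+w_j^{(3)}$, inequality (9) gives $Z_{j+1}\le Z_j+\xi_j$.

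If $\chi_j=1$, then $|x_{j+1}^{(2)}|\ge\lambda y_j+\rho+1$. Applying (9) at time $j+1$ then gives
$$Z_{j+2}\le\max\{0,\ Z_{j+1}-G/2,\ Z_j-1/\lambda\}+\xi_{j+1}.$$
For $G\ge2/\lambda$, and for either value of $\chi_j$, we obtain
$$Z_{j+2}\le(Z_j-\chi_j/\lambda)_++\xi_j+\xi_{j+1}.$$

Iterate this from $Z_{k-2J}\le Y$. With $W_i=\zeta_{k-2}+\zeta_{k-4}+\dots+\zeta_{k-2i}$, the result is
$$Z_k\le\max\Big\{Y+W_J,\ \frac1\lambda+\max_{i\le J}W_i\Big\}.$$
The random walk $W$ has drift at most $-2$, and its step law does not depend on $G$. By the law of large numbers, the first term is negative with probability $1-o(1)$, and the second is bounded in probability.

Hence $y_k\ge G+\lambda^2G/8$ with probability $1-o(1)$. The same argument applies to $y_{k-2}$. For large $G$, there are three consequences.

* We have $y_k>G+r_u=r_x$, so $x_k\notin\mathbb X$.
* Lemma 2 gives $\Delta_k\ge\lambda^2(G-\rho)-m-1>R$.
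* By (4), $|u_k|\ge\lambda^2y_{k-2}-3-|w_{k-2}^{(2)}|-|w_{k-1}^{(1)}|$. This exceeds $r_u$ with probability $1-o(1)$.

Choose $G$ so that the exceptional probabilities sum to at most $\delta$, and then choose $\eta$. ∎

## D Proof of Theorem 4

### D.1 The instance

Let $L=\lfloor\kappa/12\rfloor\ge\kappa/24$ and $a=26\alpha$. States and inputs have $n=L+2$ coordinates, indexed by $0,\dots,L+1$. Take
$$\lambda=\tfrac12,\quad \rho=1,\quad r_u=2,\quad r_x=1+\kappa,\quad N\ge L+1,\quad H=r_x+11\alpha .$$
The plant is $x^+=A(x+u)+w$, with $x_0=0$ and
$$Ae_0=\frac{8L}{a}e_1,\qquad Ae_i=e_{i+1}\ \ (1\le i<L),\qquad Ae_L=He_{L+1},\qquad Ae_{L+1}=0 .$$
Take $K=-I$, so that $A_K=0$. Let $\mathbb X=[-r_x,r_x]^n$, and let $\mathbb U$ be a polytope with
$$\mathcal B(2)\subseteq\mathbb U\subseteq\mathcal B(3)\cap[-2,2]^n .$$

Let $w=\pm ae_0$ with probability $p/2$ each, and $w=0$ otherwise, where $p=\varepsilon/(4a^2)$. Then (2) holds, and $\varepsilon\le\alpha^2/\kappa^2$ gives $p\le(L+1)^{-2}$. Under $u=Kx$ we have $x_k=w_{k-1}$, so $\Pr\{V_k\}\le p\le\varepsilon$.

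Fix an $\alpha$-minimal controller. For $k\ge1$, let $(\tilde x,\tilde u)$ be the closed-loop trajectory generated by the actual $w_0,\dots,w_{k-2}$ followed by zeros. Call $k$ *calm* if this trajectory has no violation at times $k,\dots,k+L$. Calmness depends only on $w_0,\dots,w_{k-2}$.

### D.2 At a calm time, a disturbance needs little relaxation

Let $k$ be calm and $w_{k-1}\ne0$, so that $x_k=\tilde x_k\pm ae_0$ and $\tilde x_k^{(0)}=0$. We show that $\Delta^\star(x_k)\le11$ by adding two plans.

The first plan starts from $\tilde x_k$. For $0\le\ell<L$, set
$$v_\ell^{(i)}=\tilde u_{k+\ell}^{(i)}\ \ (\ell<i<L),\qquad v_\ell^{(L)}=-\tilde x_{k+\ell}^{(L)},$$
and set all other input entries to zero. Calmness gives $\|\tilde u_{k+\ell}\|\le3$ and
$$|v_\ell^{(L)}-\tilde u_{k+\ell}^{(L)}|=|\tilde x_{k+\ell+1}^{(L+1)}|/H\le1 .$$
Hence $\|v_\ell\|\le4$.

By induction, for $\ell\ge1$ the state $z_\ell$ agrees with $\tilde x_{k+\ell}$ in the coordinates $\ell<i\le L$ and vanishes elsewhere. In particular, $z_L=0$. For $\ell\ge1$, the vector $z_\ell+v_\ell$ is supported on coordinates $1,\dots,L-1$, where $A$ is an isometry. Therefore $\|z_\ell\|\le\|z_{\ell+1}\|+4$, and so $\|z_\ell\|\le4L$.

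The second plan starts from $\pm ae_0$. It uses $v_\ell=\mp8e_\ell$ for $1\le\ell\le L$, and zero inputs otherwise. Its states are $\pm8(L-\ell+1)e_\ell$ for $1\le\ell\le L$, and zero afterwards.

The sum of the two plans has $\|v_\ell\|\le12=m_u+11$ for all $\ell$, $\|z_\ell\|\le12L\le m_x$ for $\ell\ge1$, and $z_N=0$. It is thus $11$-feasible.

### D.3 Such a disturbance causes many violations

Let $I_k$ be the event that $k$ is calm, $w_{k-1}\ne0$ and $w_k=\dots=w_{k+L-1}=0$. On $I_k$, conditions (a) and (b) give $\Delta_{k+j}\le11\alpha$ for $0\le j\le L$. By (3c), every coordinate of $u_{k+j}$ has modulus at most $2+11\alpha\le13\alpha=a/2$. Hence
$$|x_{k+1}^{(1)}|=\frac{8L}{a}\,|x_k^{(0)}+u_k^{(0)}|\ge4L .$$

The dynamics give
$$x_{k+L}^{(L)}+u_{k+L}^{(L)}=x_{k+1}^{(1)}+\sum_{j=1}^Lu_{k+j}^{(j)} .$$
The plan used at time $k+L$ has $\|z_1\|\le H$, so the left side has modulus at most one. It follows that
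$$\sum_{j=1}^L|u_{k+j}^{(j)}|\ge4L-1\ge3L .$$
A term is at most $2$ if $u_{k+j}\in\mathbb U$, and at most $13\alpha$ otherwise. So at least $L/(13\alpha)$ of the events $V_{k+1},\dots,V_{k+L}$ occur.

### D.4 Counting

Let $F_T=\sum_{k=1}^T\Pr\{V_k\}$. If $k$ is not calm and $w_{k-1}=\dots=w_{k+L-1}=0$, then one of $V_k,\dots,V_{k+L}$ occurs. Since $(1-p)^{L+1}\ge1/2$, independence gives
$$\sum_{k=1}^{T-L}\Pr\{k\text{ is not calm}\}\le2(L+1)F_T,\qquad \Pr\{I_k\}\ge\frac p2\Pr\{k\text{ is calm}\}.$$

Along any trajectory, the windows $\mathbb N_{k+1}^{k+L}$ for which $I_k$ occurs are disjoint. Therefore
$$F_T\ge\frac{Lp}{26\alpha}\big(T-L-2(L+1)F_T\big).$$
Using $pL(L+1)\le1$, we conclude that
$$\liminf_{T\to\infty}\frac{F_T}T\ge\frac{Lp}{52\alpha}=\frac{L\,\varepsilon}{140608\,\alpha^3}\ge\frac{\kappa\,\varepsilon}{4\cdot10^6\,\alpha^3}.\qquad∎$$

## E Proof of Theorem 5

For $\alpha<8$, Theorem 1 suffices, since $C_\kappa\le\kappa\le512\kappa/\alpha^3$.

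Let $\alpha\ge8$, so that $\omega\ge4$. Rescale so that $\rho=1$ and $b=1-\lambda$. The stored plan is $\Delta_k$-feasible, and step 3 ensures condition (a). When discussing time $k$, we write $s=s_{k-1}$.

### E.1 The effect of step 3

Let $(D,E)$ be the profile entering step 3. We claim that
$$\Delta_k\le\max\{\omega D,E\},\qquad D_k+(E_k)_+\le\begin{cases}D+E&\text{if }E_k>0,\\ D&\text{if }E_k\le0 .\end{cases}\tag{10}$$

This is immediate if $d=0$ or if the weight is zero. Otherwise $\max\{\omega D,E\}>\alpha d\ge\Delta_k$, which is the first inequality. Moreover, minimality of the weight gives $D_k=2d$ or $E_k=\alpha d$.

If $E_k>0$, it follows that $D_k+E_k>2d$. This sum is a convex combination of $D+E$ and $2d$, so it is at most $D+E$. If $E_k\le0$, then $D_k=2d>d$. Since $D_k$ is a convex combination of $D$ and $d$, it is at most $D$.

### E.2 Time spent in recovery mode

Write $\Delta=\Delta_{k-1}$. Since $D_{k-1}\le\Delta/4$ and $E_{k-1}\le\Delta$,
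$$\bar E_k\le(1-\tfrac34b)\Delta+b(s-1).$$
Let $q=\min\{1,\omega/\kappa\}$. By (10),
$$\Delta_k\le\begin{cases}\max\{\Delta,\ (1-\frac34b)\Delta+b(s-1)\}&\text{in normal mode},\\[2pt] \max\{(1-\frac14qb)\Delta,\ (1-\frac12b)\Delta+b(s-1)\}&\text{in recovery mode}.\end{cases}\tag{11}$$
In particular, $s\le1$ implies $\Delta_k\le\Delta$, which is condition (b).

Put $h_k=\max\{\Delta_k,\omega/4\}$. In recovery mode $\Delta>\omega/4$. From (11) and the inequality $(s-\omega/16)_+\le4s^2/\omega$, we get
$$h_k\le h_{k-1}+\frac{4b}{\omega}s^2-\frac{qb\omega}{16}\,\mathbf 1\{\text{step }k\text{ is in recovery mode and does not end it}\}. \tag{12}$$

Let $J$ be the number of switches to recovery mode up to time $T$. During the normal phase preceding each switch, $h$ rises from $\omega/4$ to more than $\omega/2$. By (12),
$$J\le16\,b\,\Sigma_T/\omega^2 . \tag{13}$$

Summing (12) and using $h_T\ge h_0$ shows that at most $64\Sigma_T/(q\omega^2)$ recovery steps fail to end their phase. At most $J$ recovery steps do end it. Since $1/q\le1+\kappa/\omega$, the number of recovery steps is at most
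$$\Big(\frac{80}{\omega^2}+\frac{64\kappa}{\omega^3}\Big)\Sigma_T . \tag{14}$$

### E.3 Violations in normal mode

Let $\Psi_k=D_k+(E_k)_+$. At a normal step, $D_{k-1}\le1/2$. Therefore
$$\bar E_k\le(E_{k-1})_++b(s-\tfrac12)\le(E_{k-1})_++b(s^2-\tfrac14).$$

If $\bar E_k>0$ or $E_k>0$, then (10) gives
$$\Psi_k\le D_{k-1}+\bar E_k\le\Psi_{k-1}+b(s^2-\tfrac14).$$
Otherwise $\|x_k\|\le r_x$ by Lemma 1(i), $u_k\in\mathbb U$, and $\Psi_k\le\Psi_{k-1}$ by (10). In both cases,
$$\tfrac b4\,\mathbf 1\{V_k\}\le\Psi_{k-1}-\Psi_k+bs^2 .$$

The first normal phase begins with $\Psi=0$. There are at most $J$ further normal phases, and each begins with $\Psi\le(1+\omega)/4\le\omega/2$. Summing over the phases and using (13), the number of violations in normal mode is at most
$$4\Sigma_T+\frac{2\omega J}{b}\le\Big(4+\frac{32}{\omega}\Big)\Sigma_T .$$

Adding (14) and using $\omega=\alpha/2\ge4$ gives the bound $(17+512\kappa/\alpha^3)\Sigma_T$. ∎
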